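# The cost of monotonicity in multifidelity distribution estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control variates estimator of a cumulative distribution function (CDF) need not be monotone, so it is often repaired, for instance by sorting along each coordinate, before statistics are computed from it. We show that every such repair loses accuracy in the worst case, and we determine the loss up to logarithmic factors in every fixed dimension. We consider high- and low-fidelity outputs in $[0,1]^d$ whose root mean square difference is at most a known $\varepsilon$, with $m$ joint samples among $N$ low-fidelity samples. Accuracy is the worst-case mean squared error of the plug-in expectation of a Lipschitz function. The unconstrained minimax error has order $\varepsilon^2/m+1/N$. Requiring a coordinatewise nondecreasing CDF adds the smaller of $\varepsilon^2$ and a term equal to $\varepsilon m^{-3/2}$ for $d\le2$, $m^{-2}$ for $d=3$, $m^{-5/3}$ for $d=4$, and $m^{-3/2}$ for all $d\ge5$. For models with cost ratio $r$, the largest factor lost therefore grows from $r^{1/3}$ to $r^{2/3}$, up to logarithms, and stops growing at dimension five. The lower bounds cover all estimators and adaptive budget allocations.

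## 1. Introduction

One reason to estimate the whole distribution of a quantity of interest (QoI) is that the estimate can be reused. An analyst can later integrate any function against it without returning to the simulations. For the empirical CDF, this gives exactly the Monte Carlo estimator of each statistic. It is natural to ask the same of a multifidelity CDF estimator: each statistic computed from it should enjoy the multifidelity variance reduction.

Multilevel CDF estimators were analyzed by Giles, Nagapetyan and Ritter [9]. Han, Kramer, Lee, Narayan and Xu [10] developed cvMDL, a control variates method for vector-valued QoIs under a budget. Its output can fail to be monotone, so they sort its values along each coordinate in turn. In their scalar examples they then compute means, standard deviations and risk metrics from the sorted estimate. Their consistency and optimality theorem concerns the unsorted estimator, and their evidence for the sorted one is numerical. This leaves the question of what can be guaranteed for statistics computed after sorting, or after any better repair.

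The existing theory suggests that little is lost. Chernozhukov, Fernández-Val and Galichon [5] show that coordinatewise rearrangement never increases the $L^p$ distance to a monotone target. Westling, van der Laan and Carone [14] give conditions under which isotonic correction is asymptotically negligible. Berrett [3] gives efficiency bounds for a single statistic when partial observations supplement complete ones. These results do not address accuracy that is uniform over statistics when the surrogate error is small relative to the sample size.

The closest negative result we know is that of Bickel and Ritov [4]. They show that a rate-optimal nonparametric estimator cannot in general be plugged efficiently into all bounded linear functionals. Their obstruction is the required convergence rate. Ours is the order constraint alone.

The rest of this section states our contributions and setting. Section 2 records the unconstrained benchmark, Section 3 constructs monotone control variates, and Section 4 states the main results. The longer proofs are in Appendix A.

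### 1.1. Contributions

For QoIs in a cube, we determine up to logarithms the minimax error of monotone CDF estimators over Lipschitz statistics (Theorem 4.1). There are two parts.

- We prove lower bounds for every estimator whose CDF is coordinatewise nondecreasing. When $d\ge2$, such an estimator may still assign negative mass to boxes, so positivity arguments do not apply. The loss remains polynomial for statistics with bounded second derivatives when $d\ge7$ (Theorem 4.3).
- We construct monotone estimators attaining the Lipschitz lower bounds up to logarithms, given $\varepsilon$. The main device is to round low-fidelity outputs to componentwise maxima of high-fidelity samples. Every downward jump of the correction then coincides with an upward jump of the empirical CDF.

Our criterion differs from the weighted $L^2$ loss of [10], and it is a worst case over both laws and statistics. We do not claim that sorting harms any particular statistic, such as the conditional value-at-risk.

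### 1.2. Notation

We write $|x|$ for the maximum norm and $\|x\|_2$ for the Euclidean norm. Inequalities between vectors and the *join* $x\vee y$ (the maximum) are componentwise. The all-ones vector is $\mathbf 1$, the unit vectors are $e_j$, and $e_J=\sum_{j\in J}e_j$.

For a finite signed measure $\nu$ on $\mathcal I=[0,1]^d$, let $\nu\phi=\int\phi\,d\nu$ and $F_\nu(x)=\nu\{y:y\le x\}$. We call $\nu$ *monotone* if $F_\nu(x)\le F_\nu(x')$ whenever $x\le x'$ in $\mathbb R^d$. For an integer $s\ge1$, let $[\phi]_s$ be the sum of the $L^\infty(\mathcal I)$ norms of the weak partial derivatives of $\phi$ of orders $1,\dots,s$. Thus $[\phi]_s\le1$ implies that $\phi$ is 1-Lipschitz, and a 1-Lipschitz function has $[\phi]_1\le d$. Constants in $\lesssim$ and $\asymp$ depend only on $d$ and $s$.

### 1.3. Model assumptions

Let $Y$ be the high-fidelity QoI and $X$ a low-fidelity approximation of it. For $0<\varepsilon\le1$, let $\mathcal P_\varepsilon$ be the set of laws of $(X,Y)$ on $\mathcal I\times\mathcal I$ with
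$$\mathbb E|Y-X|^2\le\varepsilon^2 .$$
Of $N$ independent copies of $(X,Y)$, we observe the first $m$ in full and only $X$ for the rest, where $2\le m\le N$.

An *estimator* is a possibly randomized rule returning a finite signed measure $\nu$ on $\mathcal I$ of total mass one. Its risk is
$$R_s(\nu)=\sup_{P\in\mathcal P_\varepsilon}\ \sup_{[\phi]_s\le1}\ \mathbb E\big(\nu\phi-\mathbb E\phi(Y)\big)^2 .$$
Let $R_s^{\rm all}$ and $R_s^{\rm mon}$ be its infima over all estimators and over those with monotone output. We omit $s$ when $s=1$.

Any right-continuous, nondecreasing step function on a finite rectangular partition of $\mathcal I$, with values in $[0,1]$ and value one at $\mathbf 1$, is the CDF of a monotone $\nu$. The sorted estimators of [10], restricted to the cube and normalized in this way, are therefore covered.

### 1.4. Summary of the rates

The cost of monotonicity is
$$\Psi_d=\min\{\varepsilon^2,\psi_d\},$$
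with $\psi_d$ given in Table 1. The table also lists the sample sizes at which no monotone estimator improves on the order $\varepsilon^2+1/N$ attained by the surrogate alone, and those at which monotonicity costs at most a logarithmic factor.

| $d$ | $\psi_d$ | No gain if | Logarithmic loss at most if | $\kappa_d$ |
|---|---|---|---|---|
| $1,2$ | $\varepsilon m^{-3/2}$ | $m\le\varepsilon^{-2/3}$ | $m\ge\varepsilon^{-2}$ | $1/3$ |
| $3$ | $m^{-2}$ | $m\le\varepsilon^{-1}$ | $m\ge\varepsilon^{-2}$ | $1/2$ |
| $4$ | $m^{-5/3}$ | $m\le\varepsilon^{-6/5}$ | $m\ge\varepsilon^{-3}$ | $3/5$ |
| $\ge5$ | $m^{-3/2}$ | $m\le\varepsilon^{-4/3}$ | $m\ge\varepsilon^{-4}$ | $2/3$ |

*Table 1. The rates of Theorem 4.1 and the exponents $\kappa_d$ of Corollary 4.2.*

## 2. Background: control variates without a constraint

The basic control variates estimator is
$$\nu_{\rm cv}=\frac1m\sum_{j\le m}(\delta_{Y_j}-\delta_{X_j})+\frac1N\sum_{j\le N}\delta_{X_j}.$$
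Its CDF has the form used in [10], with emulator $X$ and unit coefficient. The following benchmark is standard.

**Lemma 2.1.** *For every $s\ge1$, $R_s^{\rm all}\asymp\varepsilon^2/m+1/N$.*

*Proof.* The estimator $\nu_{\rm cv}\phi$ is unbiased, with variance at most $2\varepsilon^2/m+2/N$. For the lower bound, take $\phi(y)=y^{(1)}$ and a Bernoulli variable $\xi$ with unknown mean. Consider the submodels $(X,Y)=(0,\varepsilon\xi e_1)$ and $X=Y=\xi e_1$. The minimax squared error for a Bernoulli mean from $n$ observations is $1/(4(1+\sqrt n)^2)$ [11], which gives the two terms. ∎

The empirical measure of $X_1,\dots,X_N$ is monotone, so
$$R^{\rm mon}\lesssim\varepsilon^2+1/N. \tag{2.1}$$
Also, $R_s^{\rm mon}$ is nondecreasing in $d$. Indeed, one can pad $X$ and $Y$ with shared independent uniform coordinates and take a marginal of the resulting estimate, which is again monotone.

When $d=1$, monotone measures are nonnegative. When $d\ge2$ they need not be: the CDF of $\delta_{e_1}+\delta_{e_2}-\delta_{e_1\vee e_2}$ is the indicator of a union of two orthants. The next section exploits this freedom to place negative mass at joins.

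## 3. Monotone control variates from joins

### 3.1. Reduction to a known low-fidelity law

Let $Q$ be the empirical law of all $N$ pairs, including those whose $Y$ is unobserved. Its $X$-marginal $Q_X$ is known.

We can produce $m$ independent draws from $Q$ as follows. Choose $J_1,\dots,J_m$ independently and uniformly in $\{1,\dots,N\}$. Relabel the pairs by a permutation, depending only on these indices, so that every pair labeled $J_t$ is fully observed. The relabeled pairs are still i.i.d. and are independent of the indices. Conditionally on the relabeled pairs, those labeled $J_1,\dots,J_m$ are therefore i.i.d. with law $Q$.

Put $\varepsilon_Q^2=Q|Y-X|^2$. For 1-Lipschitz $\phi$,
$$\mathbb E\varepsilon_Q^2\le\varepsilon^2,\qquad \mathbb E\big(Q\phi(Y)-\mathbb E\phi(Y)\big)^2\le 1/N. \tag{3.1}$$
For the rest of this section we condition on $Q$ and write $Z_t=(X_t,Y_t)$ for the $m$ draws.

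### 3.2. Balanced weights

We first need positive weights that make an empirical CDF very accurate without inflating other variances.

**Lemma 3.1.** *There is an integer $D\asymp\log^{d+1}m$ with the following property. Let $k\le m$, and let $T=T(Z)\in\mathbb R^d$ take at most $2m$ values in each coordinate. From $T(Z_1),\dots,T(Z_k)$ and the law of $T$, one can compute weights $w_t\in[\frac12,\frac32]$ and an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le m^{-2}$ such that:*

1. *on $\mathcal G$, for all $x$, $\ \big|\sum_{t\le k}w_t1_{\{T(Z_t)\le x\}}-kQ(T\le x)\big|\le D$;*
2. *for every function $g$, $\ \mathbb E\big[1_{\mathcal G}\big(\sum_{t\le k}w_tg(Z_t)-kQg\big)^2\big]\le5k\,Qg^2$.*

The proof is in Appendix A.1. Its feedback rule adapts known ideas: the online thinning of Dwivedi, Feldheim, Gurel-Gurevich and Ramdas [6], and the self-balancing walk of Alweiss, Liu and Sawhney [1]. Smirnov and Vershynin [13] treat thinning for arbitrary laws. Ezeunala, Jha and Jiang [7] obtain the same order $\log^{d+1}m$ for uniform samples by linear feedback. We include a proof because we need both conclusions for an arbitrary law.

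### 3.3. Approximation by joins

For a finite set $V$, let $\mathcal L(V)$ be the set of joins of its nonempty subsets. Joins approximate a new sample as if the dimension were $d-1$.

**Lemma 3.2.** *Let $d\ge2$ and let $Y,Y_1,\dots,Y_M$ be i.i.d. in $\mathcal I$. For $0<t\le1$,*
$$\mathbb P\big(\operatorname{dist}(Y,\mathcal L(\{Y_1,\dots,Y_M\}))>t\big)\le 2(2/t)^{d-1}/M .$$

*Proof.* For $j\in\{1,2\}$, partition $\mathcal I$ into $\lceil1/t\rceil^{d-1}$ tubes parallel to $e_j$, each of width at most $t$ in the other coordinates. A *$j$-partner* of a sample is another sample in its tube whose $j$th coordinate is no larger. In each tube, at most one of the $M+1$ samples lacks a $j$-partner. By exchangeability, $Y$ lacks one with probability at most $(2/t)^{d-1}/M$.

Suppose $Y$ has both a 1-partner and a 2-partner. Neither exceeds $Y$ by more than $t$ in any coordinate, and in each coordinate at least one of them is within $t$ of $Y$. Their join is therefore within $t$ of $Y$. ∎

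### 3.4. The estimator and its monotonicity

Set
$$k=\lfloor m/2\rfloor,\qquad L=4D,\qquad M=\lfloor k/L\rfloor,\qquad\beta=2D/k,$$
and assume that $m$ is large enough that $M\ge1$.

**Algorithm 1 (join control variates).** The input is $Q_X$, the draws $Z_t$, and a fixed set $V\subset\mathcal I$ of at most $m$ points.

1. Split the first $2k$ draws into two halves. In each half, select $L$ disjoint blocks of size $M$.
2. For each of the $2L$ blocks $b$, let $q_b(x)$ be a nearest point to $x$ in $\mathcal L_b=\mathcal L(V\cup\{Y_t:t\in b\})$.
3. Apply Lemma 3.1 with $T=q_b(X)$ to the half $H_b$ that does not contain $b$. This gives weights $w_t^b$ and an event $\mathcal G_b$.
4. Form
$$\Delta_b=Q_X\circ q_b^{-1}-\frac1k\sum_{t\in H_b}w_t^b\delta_{q_b(X_t)},\qquad \rho_b=\frac1k\sum_{t\in H_b}w_t^b\delta_{Y_t}+\Delta_b .$$
5. Return $\rho_V=\frac1{2L}\sum_b\rho_b$ if every $\mathcal G_b$ holds. Otherwise return $\rho_V=Q_X$.

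Nearest-neighbor control variates with sample splitting or leave-one-out fitting are known; see Leluc, Portier, Segers and Zhuman [12] and the references there. The use of joins and of many disjoint blocks is what yields monotonicity at the rates we need.

**Proposition 3.3.** *The measure $\rho_V$ has mass one, and $\rho_V+\beta\sum_{v\in V}\delta_v$ is always monotone. For every 1-Lipschitz $\phi$,*
$$\mathbb E\big(\rho_V\phi-Q\phi(Y)\big)^2\lesssim\frac{\varepsilon_Q^2+\mathbb E\operatorname{dist}(X,\mathcal L_b)^2}{m}, \tag{3.2}$$
*where $(X,Y)\sim Q$ is independent of the block $b$.*

*Proof.* The mass is one by construction. For monotonicity we may assume that every $\mathcal G_b$ holds, so that $|F_{\Delta_b}|\le D/k$.

Fix $x\le x'$, and call $y$ *crossed* if $y\le x'$ but $y\not\le x$. A join lies below a point exactly when all its generators do. Since $\Delta_b$ is supported on $\mathcal L_b$, we have $F_{\Delta_b}(x)=F_{\Delta_b}(x')$ unless a generator of $\mathcal L_b$ is crossed.

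Suppose $Y_t$ is crossed for exactly $p$ indices $t\le2k$. The averaged sums $k^{-1}\sum_tw_t^b\delta_{Y_t}$ give each index weight at least $1/(4k)$. Their CDF therefore increases by at least $p/(4k)$ from $x$ to $x'$.

If no point of $V$ is crossed, at most $p$ of the $F_{\Delta_b}$ change, because the blocks are disjoint. Their average then decreases by at most
$$p\cdot\frac1{2L}\cdot\frac{2D}k=\frac p{4k}.$$
If a point of $V$ is crossed, their average decreases by at most $2D/k=\beta$, and the added atom compensates. This proves monotonicity.

For the error, put $g=\phi(Y)-\phi(q_b(X))$. Then
$$\rho_b\phi-Q\phi(Y)=\frac1k\sum_{t\in H_b}w_t^bg(Z_t)-Qg,\qquad |g|\le|Y-X|+\operatorname{dist}(X,\mathcal L_b).$$
Apply Lemma 3.1(2) conditionally on the block, and then Jensen's inequality over the blocks. The fallback $Q_X$ is used with probability at most $2L/m^2\le1/m$, and its squared error is at most $\varepsilon_Q^2$. ∎

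## 4. Minimax optimality

### 4.1. Main results

**Theorem 4.1 (Minimax risk of monotone CDF estimators).** *In the setting of Section 1.3, for all $d\ge1$, $2\le m\le N$ and $0<\varepsilon\le1$,*
$$\frac{\varepsilon^2}m+\frac1N+\Psi_d\ \lesssim\ R^{\rm mon}\ \lesssim\ \frac{\varepsilon^2}m+\frac1N+\Psi_d\log^{d+2}m .$$

To express this in terms of a budget, let $Y$ and $X$ cost $c_0\ge c_1>0$ per evaluation, and put $r=c_0/c_1$. A *policy* repeatedly chooses, using past observations, whether to observe $X$, $Y$ or both on a fresh sample. It spends at most $B$ and then returns an estimate. Let $R^{\rm all}(B,\varepsilon)$ and $R^{\rm mon}(B,\varepsilon)$ be the corresponding minimax risks over policies.

**Corollary 4.2.** *With $\kappa_d$ as in Table 1,*
$$r^{\kappa_d}\ \lesssim\ \sup_{B\ge4c_0,\ 0<\varepsilon\le1}\frac{R^{\rm mon}(B,\varepsilon)}{R^{\rm all}(B,\varepsilon)}\ \lesssim\ r^{\kappa_d}\log^{d+2}(2r).$$

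Thus no change to the exploration rule, the control variates or the sorting step of cvMDL can avoid a polynomial worst-case loss while keeping the output monotone. The lower bound also extends to smoother statistics.

**Theorem 4.3.** *Let $s\ge1$, $d\ge s+2$ and $d_s=\min\{d-1,2s+2\}$. For all $2\le m\le N$ and $0<\varepsilon\le1$,*
$$R_s^{\rm mon}\gtrsim\min\{\varepsilon^{2s},\,m^{-1-2s/d_s}\}.$$

For example, take $s=2$, $d\ge7$, $\varepsilon=m^{-5/12}$ and $N\ge m^2$. Then $R_2^{\rm mon}\gtrsim m^{-5/3}$, whereas $R_2^{\rm all}\asymp m^{-11/6}$. We do not claim that Theorem 4.3 is sharp for $s\ge2$.

### 4.2. A brief view into proving Theorem 4.1

For the lower bound with $d\ge3$, we place a large constant multiple of $m$ small cubes along a hyperplane $\mathbf 1^\top y=\text{const}$, at spacing $h\asymp m^{-1/(d-1)}$. Each cube hides an independent sign, and most cubes are never visited by a joint sample. To achieve error well below $\varepsilon$, the estimated CDF must oscillate far more than the true CDF on the visited cubes.

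A monotone function can supply this oscillation in two ways. It can put excess mass near those cubes, which costs $h^2/m$ in risk. It can also rise just below the hyperplane, where the true CDF vanishes, which costs $(mh)^{-2}$. These costs agree at $h=m^{-1/4}$, that is, at $d=5$.

The upper bound uses the same two mechanisms. For $d=3,4$, joins of the samples suffice. For $d\ge5$, we let $V$ generate a grid and accept a small bias from the atoms added at $V$. For $d\le2$, we take those atoms from the low-fidelity law itself.

## 5. Conclusions

For bounded QoIs, a multifidelity CDF estimator cannot always be monotone and also retain the control variates accuracy for every Lipschitz statistic. We determined the necessary loss up to logarithms. It occurs when high-fidelity samples are few relative to the accuracy of the surrogate, so asymptotics with a fixed law and a growing budget do not reveal it. In that regime, expectations computed from the unrepaired estimator $\nu_{\rm cv}$ have a polynomially better worst-case guarantee.

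We leave open the logarithmic gap, adaptation to unknown $\varepsilon$, and the rates under uniform density bounds. Our estimators establish attainability, and we have not studied their numerical performance.

## Appendix A. Proofs of the main results

### A.1. Proof of Lemma 3.1

We use Freedman's inequality [8] in the following form. If martingale differences are bounded by $c$ in absolute value, and their conditional variances sum to at most $v$, then their sum exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2v+2ca))$.

Replace each coordinate of $T$ by its rank in $\{1,\dots,2^p\}$, where $p=\lceil\log_2(2m)\rceil$. Let $\Phi(Z)$ be the vector of indicators of all dyadic boxes in rank space, and put $A=(p+1)^d$. Then $\|\Phi\|_2^2=A$, and one coordinate of $\Phi$ is the constant one.

Each event $\{T\le x\}$ is a disjoint union of at most $A$ dyadic boxes. Its indicator is therefore $\langle v_x,\Phi\rangle$ for some $v_x$ with $\|v_x\|_2^2\le A$. Let $\mathcal V$ consist of these vectors and the possible values of $\Phi$. It has at most $2(2m+1)^d$ elements.

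Let $\Sigma=Q\Phi\Phi^\top$, take $D\ge A$, and put $\lambda=1/(2D)$, so that $0\preceq\lambda\Sigma\preceq I$. Starting from $S_0=0$, let $w_t(z)$ be the projection of $1-\lambda\langle S_{t-1},\Phi(z)\rangle$ onto $[\frac12,\frac32]$, and set
$$\zeta_t=w_t(Z_t)\Phi(Z_t)-Q(w_t\Phi),\qquad S_t=(I-\lambda\Sigma)S_{t-1}+\zeta_t .$$
The required weights are $w_t(Z_t)$.

For fixed $t$ and $v$,
$$\langle S_t,v\rangle=\sum_{i\le t}\langle\zeta_i,(I-\lambda\Sigma)^{t-i}v\rangle$$
is a sum of martingale differences. Their conditional variances sum to at most
$$\frac94\sum_{j=0}^{t-1}v^\top\Sigma(I-\lambda\Sigma)^{2j}v\le\frac94\min\big\{\|v\|_2^2/\lambda,\ k\,v^\top\Sigma v\big\}. \tag{A.1}$$
For $v\in\mathcal V$, the differences are bounded by $3A$. Freedman's inequality gives
$$\mathbb P(|\langle S_t,v\rangle|>D)\le2e^{-D/(15A)}.$$
Let $\mathcal G$ be the event that $|\langle S_t,v\rangle|\le D$ for all $t\le k$ and $v\in\mathcal V$. A union bound gives $\mathbb P(\mathcal G^c)\le m^{-2}$ when $D=\lceil C\log^{d+1}m\rceil$ and $C=C(d)$ is large.

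On $\mathcal G$ the projection is never active, so $Q(w_t\Phi)=Q\Phi-\lambda\Sigma S_{t-1}$. Hence
$$S_k=\sum_{t\le k}w_t(Z_t)\Phi(Z_t)-kQ\Phi,$$
which proves (1).

For (2), write $g=\langle v,\Phi\rangle+g_1$, with $g_1$ orthogonal in $L^2(Q)$ to all coordinates of $\Phi$. On $\mathcal G$ we have $Q(w_tg_1)=Qg_1=0$, and so
$$\sum_{t\le k}w_t(Z_t)g(Z_t)-kQg=\langle S_k,v\rangle+\sum_{t\le k}\big(w_t(Z_t)g_1(Z_t)-Q(w_tg_1)\big).$$
By (A.1) and orthogonality of martingale differences, the two terms have second moments at most $\frac94kQ\langle v,\Phi\rangle^2$ and $\frac94kQg_1^2$. Their sum has second moment at most $\frac92kQg^2$. ∎

### A.2. Proof of the upper bound in Theorem 4.1

By (2.1), we may assume that $m$ exceeds a constant depending on $d$, and it suffices to prove the bound with $\psi_d$ in place of $\Psi_d$. We work conditionally on $Q$. All the error bounds below are affine in $\varepsilon_Q^2$, so (3.1) removes the conditioning. Note that $M\asymp m/D$, $\beta\asymp D/m$, and
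$$\operatorname{dist}(X,\mathcal L_b)\le|X-Y|+\operatorname{dist}(Y,\mathcal L_b). \tag{A.2}$$

**Dimensions three and four.** Use $\rho_\emptyset$, which is monotone by Proposition 3.3. Integrating the tail bound in Lemma 3.2 gives
$$\mathbb E\operatorname{dist}(Y,\mathcal L_b)^2\lesssim\begin{cases}M^{-1}\log(2M),&d=3,\\ M^{-2/3},&d=4.\end{cases}$$
The claim follows from (3.2) and (A.2).

**Dimensions five and higher.** Let $K=\lceil m^{1/4}D^{-1/2}\rceil$ and
$$V=\{(i/K)e_j:0\le i\le K,\ 1\le j\le d\}.$$
Then $\mathcal L(V)$ contains the grid of spacing $1/K$. The estimator
$$\nu=\frac{\rho_V+\beta\sum_{v\in V}\delta_v}{1+\beta\,\#V}$$
is monotone and has mass one. Its absolute error on a 1-Lipschitz function exceeds that of $\rho_V$ by at most $\beta\,\#V$. Its mean squared error is therefore
$$\lesssim\frac{\varepsilon_Q^2}m+\frac1{mK^2}+\frac{D^2K^2}{m^2}\lesssim\frac{\varepsilon_Q^2}m+Dm^{-3/2}.$$

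**Dimension two.** For $0<t\le1$, Lemma 3.2 gives
$$\mathbb E\min\{t,\operatorname{dist}(Y,\mathcal L_b)\}^2\lesssim t/M. \tag{A.3}$$
If $\varepsilon\ge m^{-1/2}$, use $\rho_\emptyset$ and $t=1$. The error is $\lesssim\varepsilon_Q^2/m+D/m^2$, which suffices.

Otherwise let $K=\lceil1/(\varepsilon\sqrt m)\rceil$ and $m'=\lfloor m/2\rfloor$. From now on, $\beta$ and $M$ are the parameters for sample size $m'$. If $2K\beta>1/4$, then $\varepsilon^2\lesssim D\varepsilon m^{-3/2}$ and (2.1) suffices. We therefore assume $2K\beta\le1/4$, which also gives $2K\le m'$.

Partition the square into $K$ vertical strips of width $1/K$, and also into $K$ horizontal strips. Process the $2K$ strips in turn. From the part of $Q_X$ remaining in strip $S$, remove the mass $\beta$ that is lowest in the coordinate running along $S$, splitting an atom if necessary. If less than $\beta$ remains in $S$, remove all of it. Call the removed measure $\mu_S$. This gives
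$$Q_X=(1-\gamma)Q'_X+\sum_S\mu_S,\qquad\gamma\le2K\beta\le\tfrac14,$$
where $Q'_X$ is a probability measure. Let $Q'$ have this $X$-marginal and the same conditional law of $Y$ given $X$ as $Q$. Then $(1-\gamma)Q'\le Q$.

Accept draw $t$ with probability $(1-\gamma)Q'_X\{X_t\}/Q_X\{X_t\}$. Given the acceptance pattern, the accepted draws are i.i.d. from $Q'$. By Hoeffding's inequality, fewer than $m'$ are accepted with probability at most $e^{-m/8}$. In that case return $Q_X$, which contributes $O(\varepsilon_Q^2/m)$ to the risk.

Otherwise, form a random set $V$ by drawing one point from $\mu_S/\beta$ for each strip whose $\mu_S$ has mass $\beta$. Compute $\rho_V$ for $Q'$ from the first $m'$ accepted draws. Return
$$\nu=(1-\gamma)\,\mathbb E_V\rho_V+\sum_S\mu_S,$$
where $\mathbb E_V$ averages over $V$ only. This measure has mass one. It equals $(1-\gamma)\mathbb E_V[\rho_V+\beta\sum_{v\in V}\delta_v]$ plus a nonnegative measure, so it is monotone.

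If $x$ is in the support of $Q'_X$, each of its two strips contributes a point to $V$ that is no higher than $x$ along that strip. The join of these two points is within $1/K$ of $x$. Together with (A.2) and (A.3), this shows that under $Q'$,
$$\mathbb E\operatorname{dist}(X,\mathcal L_b)^2\lesssim\varepsilon_Q^2+1/(KM).$$
Finally,
$$\nu\phi-Q\phi(Y)=(1-\gamma)\mathbb E_V\big[\rho_V\phi-Q'\phi(Y)\big]+\big(Q-(1-\gamma)Q'\big)\big(\phi(X)-\phi(Y)\big).$$
The square of the last term is at most $\gamma\varepsilon_Q^2$ by Cauchy–Schwarz. Jensen's inequality and (3.2) bound the mean squared error by a constant times
$$\frac{\varepsilon_Q^2}m+\frac D{Km^2}+\frac{DK\varepsilon_Q^2}m.$$
Its expectation is $\lesssim\varepsilon^2/m+D\varepsilon m^{-3/2}$.

**Dimension one.** This follows from dimension two, where $D\asymp\log^3m$, because $R^{\rm mon}$ is nondecreasing in $d$. ∎

### A.3. Two testing lemmas

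Fix an estimator $\nu$ with $R=R_s(\nu)<\infty$. We use bumps with random signs, as in Bakhvalov's lower bounds for integration [2]. As in the plug-in problem of [4], the statistic may depend on the unknown law.

Fix a nonzero $u\in C_c^\infty((0,1)^d)$ with $\int u=0$ and $|u|\le1$. Let $\mathcal C$ be a finite family of disjoint open cubes of side $\eta$ in $\mathcal I$. For $C=c+\eta(0,1)^d$, put $u_C(y)=u((y-c)/\eta)$.

Given $\theta\in(0,1]$ and signs $\sigma\in\{-1,1\}^{\mathcal C}$, define a law $P_\sigma$ as follows.

- With probability $\theta$, choose $C\in\mathcal C$ uniformly. Draw $X$ uniformly on $C$ and, independently, $Y$ with density $\eta^{-d}(1+\sigma_Cu_C)$ on $C$.
- With probability $1-\theta$, let $X=Y$ be uniform on $[\frac34,1]^d$. When $\theta<1$, the cubes are required to avoid this set.

We require $\theta\eta^2\le\varepsilon^2$, so that $P_\sigma\in\mathcal P_\varepsilon$. Below, $\mathbb E$ includes an average over uniform $\sigma$. Let $\mathcal O$ be the set of cubes containing one of $X_1,\dots,X_m$. Then $\mathbb E\,\#\mathcal O\le\theta m$.

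**Lemma A.1.** *We have*
$$\theta\lesssim\mathbb E\sum_{C\in\mathcal O}|\nu u_C|+\eta^{-s}\sqrt R,\qquad |\nu u_C|\lesssim\sup_CF_\nu-\inf_CF_\nu .$$

*Proof.* The function $\phi_\sigma=\sum_C\sigma_Cu_C$ satisfies $[\phi_\sigma]_s\lesssim\eta^{-s}$ and $P_\sigma\phi_\sigma(Y)=\theta\int u^2$. Hence
$$\theta\int u^2\le\mathbb E\,\nu\phi_\sigma+O(\eta^{-s}\sqrt R).$$
The likelihood of the data does not involve the signs outside $\mathcal O$, so those signs have conditional mean zero. Thus $\mathbb E\,\nu\phi_\sigma=\mathbb E\sum_{C\in\mathcal O}\sigma_C\,\nu u_C$, which gives the first claim.

By Fubini's theorem,
$$\nu u_C=(-1)^d\int F_\nu\,\partial_1\cdots\partial_du_C .$$
The derivative is supported in $C$, has integral zero, and has $L^1$ norm independent of $\eta$. This gives the second claim. ∎

Next we smooth at a scale $h\le1$. Let $W\in[0,s]^d$ have independent coordinates, each a sum of $s$ independent uniform variables on $[0,1]$. For $z\in\mathbb Z^d$, define
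$$\Lambda_z(y)=\mathbb P_W(z-\mathbf 1+W<y/h\le z+W),$$
$$\bar F(z)=\mathbb E_WF_\nu(h(z+W))=\sum_{z'\le z}\nu\Lambda_{z'}.$$
The $\Lambda_z$ are tensor-product B-splines of degree $s$. They are nonnegative, sum to one, and are supported in $h(z+[-1,s]^d)$. Only finitely many are nonzero on $\mathcal I$.

Differentiating a B-spline series differences its coefficients and lowers the degree in that coordinate. Consequently, for $1\le j\le s$:

**(S)** Each derivative of order $j$ of $\sum_zg(z)\Lambda_z$ is bounded on $\mathcal I$ by $h^{-j}$ times the largest absolute $j$th difference of $g$ within distance $O(1)$ of $h^{-1}\mathcal I$.

**Lemma A.2.** *Let $\mathcal T\subset\mathbb Z^d$ be a random finite set such that $P_\sigma\Lambda_z(Y)\le\pi$ for all $z\in\mathcal T$ and all $\sigma$. Then*
$$\mathbb E\sum_{z\in\mathcal T}|\nu\Lambda_z|\lesssim\pi\,\mathbb E\,\#\mathcal T+h^{-s}\sqrt{R\;\mathbb E\,\#\mathcal T}.$$

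*Proof.* By (S), $[\sum_z\tau_z\Lambda_z]_s\lesssim h^{-s}$ for all signs $\tau_z$. Averaging the risk bound over independent uniform signs gives
$$\mathbb E\sum_z\big(\nu\Lambda_z-P_\sigma\Lambda_z(Y)\big)^2\lesssim h^{-2s}R.$$
The claim follows from the triangle and Cauchy–Schwarz inequalities. ∎

### A.4. Proof of Theorem 4.3

Since $R_s^{\rm mon}$ is nondecreasing in $d$, we may assume $s+2\le d\le2s+3$. Let $\nu$ be monotone. For an integer $n\ge1$ chosen below, set $h=1/(n+1)$, $\eta=\min\{\varepsilon,h\}$ and $\theta=1$. Use the cubes
$$C_a=ha+\eta(0,1)^d,\qquad a\in\mathbb Z_{\ge0}^d,\quad\mathbf 1^\top a=n,$$
and identify each with its index. There are $K\asymp n^{d-1}$ of them, and $P_\sigma\Lambda_z(Y)\lesssim1/K$ for all $z$.

**Step 1: decomposing the oscillation.** Put $\ell=d(s+1)$. For $a\in\mathbb Z^d$ and $J\subseteq\{1,\dots,d\}$, define
$$\omega_J(a)=\bar F(a+\mathbf 1-\ell e_J)-\bar F(a+\mathbf 1-\ell\mathbf 1).$$
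Monotonicity gives $\omega_J(a)\ge0$. Since $0\le W\le s\mathbf 1$ and $\ell\ge s+1$, it also gives
$$\sup_{C_a}F_\nu-\inf_{C_a}F_\nu\le\omega_\emptyset(a).$$
Let $\mathcal T_a=\{z\in\mathbb Z^d:a+\mathbf 1-\ell\mathbf 1<z\le a+\mathbf 1\}$. Inclusion–exclusion, together with $\sum_J(-1)^{\#J}=0$, yields
$$\sum_J(-1)^{\#J}\omega_J(a)=\sum_{z\in\mathcal T_a}\nu\Lambda_z.$$
By the second part of Lemma A.1,
$$|\nu u_{C_a}|\lesssim\sum_{z\in\mathcal T_a}|\nu\Lambda_z|+\sum_{J\ne\emptyset}\omega_J(a). \tag{A.4}$$

**Step 2: mass near the visited cubes.** Each $\mathcal T_a$ has $\ell^d$ points, and each $z$ belongs to at most $\ell^d$ of these sets. Lemma A.2, applied to $\bigcup_{a\in\mathcal O}\mathcal T_a$, gives
$$\mathbb E\sum_{a\in\mathcal O}\sum_{z\in\mathcal T_a}|\nu\Lambda_z|\lesssim\frac mK+n^s\sqrt{mR}. \tag{A.5}$$

**Step 3: growth below the hyperplane.** For an integer $t$, put
$$G(t)=\sum_{z\in\mathbb Z^d:\ \mathbf 1^\top z=t}\bar F(z).$$
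This sum is finite because $\bar F(z)=0$ if some coordinate of $z$ is at most $-s$.

Fix $J\ne\emptyset$. Since $\omega_J\ge0$, we may enlarge the sum over $\mathcal O$ to all $a\in\mathbb Z^d$ with $\mathbf 1^\top a=n$. This gives
$$\sum_{a\in\mathcal O}\omega_J(a)\le G(n+d-\ell\,\#J)-G(n+d-\ell d).$$
The right side is a sum of $O(1)$ increments $G(t)-G(t-1)$ with $t\le n-ds$. We show that each increment is the plug-in value of a smooth statistic whose true value is zero.

Let $\Gamma_j(i)$ be the number of ways to write the integer $i$ as an ordered sum of $j$ nonnegative integers, so $\Gamma_j(i)=0$ for $i<0$. Then
$$\Gamma_j(i)-\Gamma_j(i-1)=\Gamma_{j-1}(i)\quad(j\ge2),\qquad\Gamma_j(i)\le(i+1)^{j-1}\quad(i\ge0,\ j\ge1).$$
Counting the lattice points above $z$ on the hyperplane gives $G(t)=\sum_z\Gamma_d(t-\mathbf 1^\top z)\,\nu\Lambda_z$. Hence
$$G(t)-G(t-1)=\nu\chi_t,\qquad\chi_t=\sum_z\Gamma_{d-1}(t-\mathbf 1^\top z)\Lambda_z .$$

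For $1\le j\le s\le d-2$, the $j$th differences of the coefficients are, up to sign, values of $\Gamma_{d-1-j}$. On the range relevant to (S), they are $O(n^{d-2-j})$. Therefore $[\chi_t]_s\lesssim n^{d-2}$.

Moreover, $\chi_t(y)=0$ when $\mathbf 1^\top y>h(t+ds)$, while $\mathbf 1^\top Y>hn$ almost surely. Thus $\chi_t(Y)=0$ for $t\le n-ds$. The risk bound now gives $\mathbb E|\nu\chi_t|\lesssim n^{d-2}\sqrt R$, and so
$$\mathbb E\sum_{a\in\mathcal O}\sum_{J\ne\emptyset}\omega_J(a)\lesssim n^{d-2}\sqrt R. \tag{A.6}$$

**Step 4: choosing the spacing.** Combine Lemma A.1 with (A.4)–(A.6) and the bound $\eta^{-s}\le\varepsilon^{-s}+h^{-s}$. We obtain
$$1\lesssim\frac mK+\sqrt R\,\big(\varepsilon^{-s}+n^s\sqrt m+n^{d-2}\big).$$
Take $n=\lceil C_0m^{1/(d-1)}\rceil$, with $C_0=C_0(d,s)$ large enough to absorb the term $m/K$. Since $d\le2s+3$, we have $n^{d-2}\lesssim n^s\sqrt m$. Hence
$$R\gtrsim\min\{\varepsilon^{2s},m^{-1-2s/(d-1)}\}.\qquad∎$$

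The proof uses only that at most $m$ cubes are visited and that the other signs do not enter the likelihood. It therefore remains valid if the law of $X$ is known and the $m$ values of $X$ at which $Y$ is drawn are chosen adaptively.

### A.5. Proof of the lower bound in Theorem 4.1

Lemma 2.1 gives the first two terms. For $d\ge3$, Theorem 4.3 with $s=1$ gives $\Psi_d$. Since $R^{\rm mon}$ is nondecreasing in $d$, it remains to treat $d=1$. We may assume $\varepsilon\le m^{-1/2}$, as otherwise $\Psi_1\le\varepsilon^2/m$.

With $C_0\ge2$ a large constant, set
$$\theta=\min\{1,\varepsilon^{-1}m^{-3/2}\},\quad K=\lceil C_0\theta m\rceil,\quad h=\frac1{2K},\quad\eta=\min\{h,\varepsilon/\sqrt\theta\}.$$
Then $\theta m\ge1$. Use the intervals $C_a=ha+\eta(0,1)$ for $0\le a<K$, and take $s=1$.

By monotonicity, the oscillation of $F_\nu$ on $C_a$ is at most
$$\bar F(a+1)-\bar F(a-1)=\nu\Lambda_a+\nu\Lambda_{a+1}.$$
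These two splines vanish on $[\frac34,1]$, so their true expectations are $O(\theta/K)$. Lemmas A.1 and A.2 give
$$\theta\lesssim\frac{\theta^2m}K+\sqrt R\,\Big(K\sqrt{\theta m}+\frac{\sqrt\theta}{\varepsilon}\Big).$$
For large $C_0$ the first term is absorbed, leaving
$$R\gtrsim\min\Big\{\frac1{\theta m^3},\ \theta\varepsilon^2\Big\}=\min\{\varepsilon^2,\varepsilon m^{-3/2}\}.\qquad∎$$

### A.6. Proof of Corollary 4.2

Every policy can be simulated from $\lfloor B/c_0\rfloor$ joint samples and $\lfloor B/c_1\rfloor$ further low-fidelity samples. Conversely, the design $m=\lfloor B/(2c_0)\rfloor$, $N=\lfloor B/(2c_1)\rfloor$ is affordable. Lemma 2.1 and Theorem 4.1 therefore apply with $m\asymp B/c_0$ and $N\asymp rm$.

Up to constants, the ratio of the two risks lies between $1+\Theta$ and $1+\Theta\log^{d+2}m$, where
$$\Theta=\frac{m\Psi_d}{\varepsilon^2+1/r}\le\begin{cases}\min\{m,\sqrt{r/m}\},&d\le2,\\[2pt] \min\{m,\,r\,m^{-2/\min\{d-1,4\}}\},&d\ge3.\end{cases}$$
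In each case the two entries agree at $m=r^{\kappa_d}$, and the second decreases polynomially beyond that point. This gives the upper bound.

For the lower bound, take $B=4c_0r^{\kappa_d}$ and $\varepsilon^2=1/r$. Then $\Psi_d\asymp\varepsilon^2$, and hence $\Theta\asymp r^{\kappa_d}$. ∎

## References

[1] R. Alweiss, Y. P. Liu, and M. Sawhney, *Discrepancy minimization via a self-balancing walk*, STOC 2021, pp. 14–20.

[2] N. S. Bakhvalov, *On the approximate calculation of multiple integrals*, J. Complexity, 31 (2015); Russian original, 1959.

[3] T. B. Berrett, *Efficient estimation with incomplete data via generalised ANOVA decompositions*, arXiv:2409.05729.

[4] P. J. Bickel and Y. Ritov, *Nonparametric estimators which can be "plugged-in"*, Ann. Statist., 31 (2003), pp. 1033–1053.

[5] V. Chernozhukov, I. Fernández-Val, and A. Galichon, *Improving point and interval estimators of monotone functions by rearrangement*, Biometrika, 96 (2009); arXiv:0806.4730.

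[6] R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas, *The power of online thinning in reducing discrepancy*, Probab. Theory Related Fields, 174 (2019), pp. 103–131.

[7] E. Ezeunala, A. V. Jha, and H. Jiang, *Quasi-Monte Carlo beyond Hardy–Krause II: $(1+\varepsilon)n$ samples suffice*, arXiv:2609.10921.

[8] D. A. Freedman, *On tail probabilities for martingales*, Ann. Probab., 3 (1975), pp. 100–118.

[9] M. B. Giles, T. Nagapetyan, and K. Ritter, *Multilevel Monte Carlo approximation of distribution functions and densities*, SIAM/ASA J. Uncertain. Quantif., 3 (2015), pp. 267–295.

[10] R. Han, B. Kramer, D. Lee, A. Narayan, and Y. Xu, *An approximate control variates approach to multifidelity distribution estimation*, arXiv:2303.06422.

[11] J. L. Hodges and E. L. Lehmann, *Some problems in minimax point estimation*, Ann. Math. Statist., 21 (1950), pp. 182–197.

[12] R. Leluc, F. Portier, J. Segers, and A. Zhuman, *Speeding up Monte Carlo integration: control neighbors for optimal convergence*, arXiv:2305.06151.

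[13] G. Smirnov and R. Vershynin, *Thinning to improve two-sample discrepancy*, arXiv:2506.20932.

[14] T. Westling, M. van der Laan, and M. Carone, *Correcting an estimator of a multivariate monotone function with isotonic regression*, Electron. J. Stat., 14 (2020); arXiv:1810.09022.
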